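# The Worst-Case Price of Double Adaptation for Correlated One-Sided P-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-adaptation test of Zhang and Wu (2018) takes the smallest $p$-value over generalized goodness-of-fit statistics and their truncation domains. We determine its worst-case multiplicity correction when the inputs are $n$ one-sided Gaussian $p$-values with known correlation and all domains within the first $\gamma n$ ranks are searched. Under independence, the effective number of tests at a fixed level is $O(\log n\log\log n)$. We show that its maximum over correlation matrices has exact order $\sqrt{n\log(1/\alpha)}$, for fixed $\gamma<1/2$ and levels $e^{-\sqrt n}\le\alpha\le\gamma/4$. A one-factor model attains this order. If the smallest eigenvalue is at least a fixed $\kappa\in(0,1)$, the maximum at a sufficiently small fixed level is $n^{1/4}$ up to logarithmic factors. The correction can move the detection boundary, even with exact calibration and the innovated transformation. For $n^{1-\vartheta}$ randomly located signals with $3/4<\vartheta\le1$, we construct designs and effect sizes at which Bonferroni's procedure has power tending to one and double adaptation is asymptotically powerless. For one signal of size $\sqrt{2r\log n}$, the worst-case threshold of double adaptation is exactly $r=3/2$, whereas $r>1$ suffices for Bonferroni.

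## 1. Introduction

Many global tests compare ordered $p$-values $P_{(1)}\le\dots\le P_{(n)}$ with a boundary. Examples are the minimum $p$-value, Higher Criticism (HC; Donoho and Jin, 2004) and the statistics of Berk and Jones (1979). Zhang and Wu (2018) studied them under correlation as members of the generalized goodness-of-fit (gGOF) family
$$
S_{f,\mathcal R}=\max_{i\in\mathcal R}f(i/n,P_{(i)}),
$$
where $f$ is strictly decreasing in its second argument and $\mathcal R=\{k_0,\dots,k_1\}$ is a truncation domain. Because the best member depends on the unknown signals, they proposed the double-adaptation statistic
$$
S_o=\inf_{f,\mathcal R}G_{f,\mathcal R}(S_{f,\mathcal R}),\qquad G_{f,\mathcal R}(b)=\mathbb P_0(S_{f,\mathcal R}\ge b).\tag{1}
$$
Applied after the innovated transformation (IT) of Hall and Jin (2010), this is their digGOF test.

To have size $\alpha$, the test must run each member at a smaller level $\alpha/M$. The factor $M$, the effective number of tests, limits how much of each member's power survives adaptation. This paper asks how large $M$ can be.

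The answer is known under independence. With all domains searched, (1) is the exact Berk–Jones, or equal local levels, statistic. At a fixed level, $M$ has order $\log n\log\log n$ (Moscovich et al., 2016; Gontscharuk and Finner, 2017), and the test attains the optimal boundary for rare and weak signals (Moscovich et al., 2016). For correlated inputs, a related test has been calibrated by simulation (Akinbiyi et al., 2025). Anti-concentration bounds are also available for a single Gaussian order statistic (Kozbur, 2021; Giessing, 2023). We know of no earlier bound on the order of $M$ under general Gaussian correlation beyond $1\le M\le n$.

One might expect correlation to reduce $M$, since perfectly correlated inputs give $M=1$. We show that it can instead make $M$ polynomial in $n$. There are three results, all for one-sided inputs and all domains within the first $\gamma n$ ranks.

First, the worst case has exact order $\sqrt{n\log(1/\alpha)}$ when $\gamma<1/2$ and $e^{-\sqrt n}\le\alpha\le\gamma/4$. For larger $\gamma$ our bounds differ by a factor $\log(n/\alpha)$. Secondly, a lower bound on the eigenvalues changes the sharp exponent, at small fixed levels, from $1/2$ to $1/4$. Thirdly, for very sparse signals the exactly calibrated digGOF can be powerless where Bonferroni's procedure succeeds.

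The closest precedent for the third result is Hall and Jin (2008), who showed that strong dependence can make HC inferior to the maximum test. Here the failing test includes the maximum test as a member and is applied after the IT.

Section 2 sets up the models. Section 3 gives the bounds on $M$, and Section 4 their consequences for power. Section 5 discusses what remains open. The theorems are proved in the Appendix.

## 2. Models of Hypotheses

In the Gaussian mean model the input statistics are $T\sim N(\mu,\Sigma)$, where $\Sigma$ is a known $n\times n$ correlation matrix, and the null hypothesis is $H_0:\mu=0$. The input $p$-values are $P_j=\bar\Phi(T_j)$, where $\bar\Phi=1-\Phi$ is the standard normal survival function. We write
$$
T_{[1]}\ge\dots\ge T_{[n]},\qquad N(t)=\#\{j:T_j>t\}
$$
for the order statistics and the exceedance counts. Singular $\Sigma$ is allowed unless stated otherwise. We call $\Sigma$ *one-factor* if the $T_j$ are independent given one common Gaussian variable.

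For power we use the regression model $Y=X\beta+\epsilon$, with $\epsilon\sim N(0,I)$ and columns of unit length. Marginal model-fitting gives
$$
T=X'Y\sim N(\Sigma\beta,\Sigma),\qquad \Sigma=X'X.\tag{2}
$$
Every correlation matrix arises in this way. For nonsingular $\Sigma$, these statistics are the IT of the joint-fitting statistics (Zhang and Wu, 2018, Section 4.1). Thus (1) applied to (2) is the digGOF.

## 3. The Double-Adaptation Test

We first reduce the test to a rejection boundary, and then bound its effective number of tests.

### 3.1 Rejection Boundary

Fix $\gamma\in(0,1]$. In (1), let $f$ range over any nonempty collection of admissible functions, and let $\mathcal R$ range over all domains with $1\le k_0\le k_1\le\gamma n$. With $G_i(t)=\mathbb P_0(T_{[i]}\ge t)$, we have
$$
S_o=\min_{i\le\gamma n}G_i(T_{[i]}).\tag{3}
$$
Indeed, the domain $\{i\}$ has $p$-value $G_i(T_{[i]})$. Conversely, suppose the maximum in $S_{f,\mathcal R}$ is attained at $i$. Any null sample whose $i$th largest coordinate is at least $T_{[i]}$ has a statistic at least as large. So the $p$-value of this member is at least $G_i(T_{[i]})$.

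Each term in (3) is uniform under $H_0$, so $S_o$ has no atoms. Let $s$ be the largest number with $\mathbb P_0(S_o\le s)=\alpha$, and define
$$
M(\Sigma)=\alpha/s.
$$
The thresholds $c_i=\min\{t:G_i(t)\le s\}$ are nonincreasing in $i$. Up to a null set, the rejection region is the union of the events
$$
E_i=\{T_{[i]}>c_i\}=\{N(c_i)\ge i\},\qquad \mathbb P_0(E_i)=s,\qquad i\le\gamma n.
$$

### 3.2 Arbitrary Correlations

**Theorem 1.** *Fix $\gamma\in(0,1]$. There are positive constants $c,C,n_0$, depending only on $\gamma$, such that the following hold for $n\ge n_0$ and $e^{-\sqrt n}\le\alpha\le1/4$.*

1. *If $\alpha\le\gamma/4$, some positive definite one-factor $\Sigma$ has $M(\Sigma)\ge c\sqrt{n\log(1/\alpha)}$.*
2. *If $\gamma<1/2$, every $\Sigma$ has $M(\Sigma)\le C\sqrt{n\log(1/\alpha)}$.*
3. *For any $\gamma$, every $\Sigma$ has $M(\Sigma)\le C\sqrt{n\log(1/\alpha)}\,\log(n/\alpha)$.*

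The example has three groups. With independent standard normal $Z,\epsilon_1,\dots,\epsilon_n$ and $a_j=j/(m+1)$, its null statistics are
$$
T_j=\begin{cases}
-a_jZ+\sqrt{1-a_j^2}\,\epsilon_j,& j\le m\quad\text{(group A)},\\
\sqrt{1-\tau^2}\,Z+\tau\epsilon_j,& m<j\le3m\quad\text{(group B)},\\
\epsilon_j,& j>3m\quad\text{(group C)}.
\end{cases}\tag{4}
$$

Informally, the mechanism is as follows. Take $\tau=0$ and $m$ proportional to $n$. For the relevant $k$, the statistic $T_{[2m+k]}$ is the smaller of $Z$ and the $k$th largest coordinate outside group B. The first increases with $Z$. The second decreases with $Z$ and has noise of order $n^{-1/2}$. The order statistic is therefore unusually large only when $Z$ lies in a window of width about $n^{-1/2}$ around their crossing point. This point moves with $k$, so about $\sqrt n$ ranks reject on nearly disjoint events.

The upper bounds also cover two-sided inputs, since the order statistics of $|T|$ are the first $n$ order statistics of $(T,-T)$. For such inputs, part 2 holds for every $\gamma<1$.

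### 3.3 Eigenvalues Bounded Below

The matrix in (4) is nearly singular. Excluding such matrices lowers the exponent, but the price remains polynomial.

**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\kappa,\alpha\in(0,1)$. There are positive constants $c,C$, depending on these parameters, such that the following hold for large $n$.*

1. *If $\alpha\le\alpha_0$, where $\alpha_0>0$ depends only on $\gamma$ and $\kappa$, some one-factor $\Sigma\succeq\kappa I$ has $M(\Sigma)\ge cn^{1/4}$.*
2. *Every $\Sigma\succeq\kappa I$ has $M(\Sigma)\le Cn^{1/4}(\log n)^6$.*

The correlations in part 1 are at most $1-\kappa$ in absolute value. Thus, at small enough fixed levels, a polynomial price occurs under any fixed positive bound on the correlations.

## 4. Statistical Power After the Innovated Transformation

Consider (2) with $K=\lfloor n^{1-\vartheta}\rfloor$ coefficients equal to $\sqrt{2r\log n}$ and the others zero. Their locations form a uniformly random subset of $\{1,\dots,n\}$. For $3/4<\vartheta\le1$, define
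$$
\rho(\vartheta)=\big(1-\sqrt{1-\vartheta}\big)^2,\qquad
\rho_o(\vartheta)=\big(\sqrt{2\vartheta-1/2}-\sqrt{1-\vartheta}\big)^2.
$$
The first curve is the detection boundary under independence (Ingster, 1997; Donoho and Jin, 2004). The second lies strictly above it.

**Theorem 3.** *Fix $\gamma\in(0,1]$, $0<\alpha\le\gamma/4$ and $\vartheta\in(3/4,1]$. Apply the size-$\alpha$ test of Section 3.1 to (2).*

1. *If $\rho(\vartheta)<r<\rho_o(\vartheta)$, there is a sequence of positive definite one-factor matrices along which this test has power at most $\alpha+o(1)$, while Bonferroni's procedure has power tending to one.*
2. *If $\vartheta=1$ and $r>3/2$, this test has power tending to one uniformly over all $\Sigma$.*

Since $\rho_o(1)=3/2$, the two parts give the exact worst-case threshold for one signal. Bonferroni detects one signal under every $\Sigma$ when $r>1$. At a given effect per subject, $r$ is proportional to the sample size, so double adaptation needs 50% more subjects in the worst case.

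The matrices in part 1 are not Toeplitz, and the theorem does not conflict with the optimality of innovated HC in Zhang and Wu (2018). It shows that full adaptation need not inherit the consistency of its members.

## 5. Discussion

Exact calibration makes double adaptation valid under any known correlation. Theorems 1 and 2 show that no method of calculating the $p$-value can make its multiplicity correction uniformly small, and Theorem 3 shows that the loss can affect first-order power.

These results concern the search over all truncation domains. A fixed list of $J$ members has effective number at most $J$, so the short lists in the simulations of Zhang and Wu (2018) are unaffected. Our results give a statistical reason, in addition to the computational one, for keeping such lists short.

Two questions remain open. First, we do not know whether the extra logarithm is needed for $\gamma\ge1/2$. Secondly, our examples use one-sided inputs and some negative correlations. We do not know whether a polynomial price is possible at a fixed level for two-sided inputs or for nonnegative correlations.

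## Appendix A: Proofs

Throughout, $n$ is large and $\ell=\log(1/\alpha)$. Positive constants $c,C$ may change from line to line. Probabilities are under $H_0$ except where the proof of Theorem 3 says otherwise.

The upper bounds use a change of variables. Let $\xi$ have a positive density $p$, let $\Psi$ be injective and piecewise affine, and put $\Lambda=p(\Psi(\xi))\,|\det\Psi'(\xi)|/p(\xi)$. Then $\mathbb E[\Lambda\mathbf 1\{\Psi(\xi)\in E\}]\le\mathbb P(\xi\in E)$ for every Borel set $E$. Hence
$$
\mathbb P(\Psi(\xi)\in E,\ \Lambda\ge e^{-b})\le e^b\,\mathbb P(\xi\in E),\qquad \mathbb P(\Lambda>e^x)\le e^{-x}.\tag{5}
$$

### Proof of Theorem 1, Part 1

**Lemma 4.** *Let $W$ be a sum of at most $n$ independent Bernoulli variables. If $l$ is an integer and $G=\mathbb P(W\ge l)\in(0,4/5]$, then*
$$
\mathbb P(W=l)\ge cG\min\big\{1,\sqrt{\log(1/G)/n}\big\}.
$$

*Proof.* The law of $W$ is log-concave, so its hazard $h(j)=\mathbb P(W=j)/\mathbb P(W\ge j)$ is nondecreasing. Put $l_0=\lceil\mathbb EW-2\sqrt n\rceil$. Chebyshev's inequality gives $\mathbb P(W\ge l_0)\ge15/16\ge\sqrt G$. Thus $l>l_0$ and
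$$
(1-h(l))^{l-l_0}\le\prod_{j=l_0}^{l-1}(1-h(j))=\frac{G}{\mathbb P(W\ge l_0)}\le\sqrt G.
$$
Hoeffding's inequality gives $l-l_0\le C\sqrt{n\log(1/G)}$. Therefore $1-h(l)\le\exp\{-c\sqrt{\log(1/G)/n}\}$. ∎

Part 1 is the case $m=\lfloor\gamma n/20\rfloor$ of the next lemma.

**Lemma 5.** *Let $n^{3/4}\log n\le m\le\gamma n/20$ and $e^{-\sqrt n}\le\alpha\le\gamma/4$. For sufficiently small $\tau>0$, depending on $n,m,\alpha,\gamma$, model (4) has $M\ge cm\sqrt{\ell/n}$.*

*Proof.* Start with $\tau=0$. Let $I=\{t:\gamma/4\le\bar\Phi(t)\le3\gamma/4\}$ and $b=3\alpha/\gamma\le3/4$. Fix $t\in I$. Let $W$ count the coordinates in groups A and C that exceed $t$. Write $\mathbb P^y$ for probability given $Z=y$, and $q_j(y)=\mathbb P^y(T_j>t)$.

*Step 1: choice of rank.* Let $k$ be the largest integer with $\mathbb P^t(W\ge k)\ge b$. The inequalities of Hoeffding and Chebyshev give
$$
|k-\mathbb E^tW|\le n^{3/4},\qquad\text{where}\quad cn\le\mathbb E^tW\le m+3\gamma n/4.\tag{6}
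$$
In particular, $1\le 2m+k\le\gamma n$. Also, when $W\le k$, at least $n/25$ coordinates of group C do not exceed $t$. Independence given $Z=t$ yields
$$
(l+1)\mathbb P^t(W=l+1)=\mathbb E^t\Big[\mathbf 1\{W=l\}\sum_{j\in \mathrm A\cup \mathrm C:\,T_j\le t}\frac{q_j(t)}{1-q_j(t)}\Big].
$$
So $\mathbb P^t(W=l)\le C\,\mathbb P^t(W=l+1)$ for $l\le k$. The binomial contribution of group C makes every atom of $W$ at most $Cn^{-1/2}$. Since $\mathbb P^t(W\ge k+1)<b$, these two facts give
$$
\mathbb P^t(W\ge k-1)\le\min\{C\alpha,4/5\}.\tag{7}
$$

*Step 2: decay in the factor.* Put $\pi(y)=\mathbb P^y(W\ge k)$, and let $W_{-j}$ omit coordinate $j$. Then
$$
-\pi'(y)=\sum_{j\le m}(-q_j'(y))\,\mathbb P^y(W_{-j}=k-1),
$$
and every term is nonnegative. For $y\in[t,t+1]$, we have $-q_j'(y)\ge c$ for the at least $m/4$ indices with $a_j\in[1/3,2/3]$. Moreover,
$$
\pi(y)\le\mathbb P^y(W_{-j}\ge k-1)\le\mathbb P^t(W\ge k-1).
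$$
Lemma 4 and (7) now give $-\pi'\ge B\pi$ on $[t,t+1]$, where $B=cm\sqrt{\ell/n}$. As $\pi$ is nonincreasing everywhere,
$$
\mathbb P(Z\ge t,\ W\ge k)\le\pi(t)(B^{-1}+e^{-B})\le C\alpha/B.
$$
If $Z<t$, the event $T_{[2m+k]}>t$ requires $m+k$ exceedances in group C. By (6) and Hoeffding's inequality, this has probability at most $e^{-m^2/n}\le\alpha/B$. Hence
$$
G_{2m+k}(t)\le p:=C\alpha/B,
$$
uniformly over $t\in I$.

*Step 3: conclusion.* Given $Z=t$, we have $T_{[2m+k]}\ge t$ with probability at least $b$. On this event $S_o\le p$. Integrating over $t\in I$ gives $\mathbb P(S_o\le p)\ge b\gamma/2=3\alpha/2$.

Now let $\tau\downarrow0$. The order statistics converge almost surely. Their survival functions converge uniformly, because the limits are continuous. Thus $S_o$ converges almost surely, and $\mathbb P(S_o<2p)>\alpha$ for small $\tau>0$. This gives $s\le2p$. ∎

### Proof of Theorem 1, Parts 2 and 3

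Write $T_j=\langle v_j,g\rangle$, with unit vectors $v_j$ and $g\sim N(0,I_n)$. The next lemma raises all large coordinates at a bounded cost in probability. Its vector field is a Lasso fit, whose divergence was studied by Tibshirani and Taylor (2012).

**Lemma 6.** *For $\lambda>0$ and $x\ge1$, put*
$$
w(\lambda)=-n\log(1-2\bar\Phi(\lambda/2)),\qquad H=w(\lambda)+x,\qquad\delta=(xH)^{-1/2}.
$$
*There is an injective piecewise affine map $\Psi$ such that $\langle v_j,\Psi(g)\rangle\ge T_j+\delta\lambda$ whenever $T_j\ge2\lambda$, and whose ratio $\Lambda$ satisfies $\mathbb P(\Lambda<e^{-16})\le3e^{-x}$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal K=\{y:\max_j|\langle v_j,y\rangle|\le\lambda\}$, and put $V=g-\Pi g$. The map $V$ is monotone, 1-Lipschitz and piecewise affine. Almost everywhere its Jacobian is an orthogonal projection; call its rank $D$. For $\theta>-1$, the map $\Psi_\theta(g)=g+\theta V$ is injective. With $Q=\langle g,V\rangle$, its ratio satisfies
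$$
\log\Lambda_\theta=D\log(1+\theta)-\theta Q-\theta^2|V|^2/2.
$$
Take $\Psi=\Psi_\delta$. The claim about coordinates follows from $\langle v_j,V\rangle\ge T_j-\lambda$.

The projection inequality $\langle V,y-\Pi g\rangle\le0$, for $y\in\mathcal K$, gives $\langle V,\Pi g\rangle\ge0$. For $y\in\mathcal K/2$ it gives $\langle V,g-y\rangle\ge|V|^2+\langle V,\Pi g\rangle/2$. By Cauchy–Schwarz,
$$
|V|^2\le Q=|V|^2+\langle V,\Pi g\rangle\le\operatorname{dist}(g,\mathcal K/2)^2.
$$
Šidák's (1967) inequality, $\mathbb P(\max_j|T_j|\le a)\ge\prod_j\mathbb P(|T_j|\le a)$, gives $\mathbb P(g\in\mathcal K/2)\ge e^{-w(\lambda)}$. Maurey's (1991) inequality states that $\mathbb E\exp\{\operatorname{dist}(g,A)^2/4\}\le1/\mathbb P(g\in A)$ for Borel sets $A$. Together with (5), these show that outside an event of probability $3e^{-x}$,
$$
|V|^2\le Q\le4H,\qquad\Lambda_1\le e^x,\qquad\Lambda_{-\eta}\le e^x,\qquad\text{where }\eta=\tfrac12\sqrt{x/H}.
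$$
The second inequality gives $D\log2\le7H$, so $D\le11H$. Since $\log(1-\eta)\ge-\eta-\eta^2$, the third gives
$$
Q-D\le x/\eta+\eta(D+|V|^2/2)\le\tfrac{17}2\sqrt{xH}.
$$
Therefore
$$
\log\Lambda_\delta\ge-\delta(Q-D)-\delta^2(D+|V|^2)/2\ge-16.\qquad∎
$$

Put $u=\sqrt{2\log(8n/\alpha)}$, so that $\mathbb P(\max_j|T_j|>u)\le\alpha/4$. Outside this event no $E_i$ with $c_i>u$ occurs. Also, $c_i<-u$ is impossible, because $s\le\alpha$.

We group the other thresholds into short intervals, called bins. Let $i^*$ be the smallest rank whose threshold lies in a given bin. Suppose a map sends every coordinate above the bin's lower endpoint to a value above its upper endpoint. It then sends every $E_i$ of that bin into $E_{i^*}$, and (5) bounds their union.

*Part 2.* We may assume $s\le1/4-\gamma/2$, since otherwise $M\le C$. From $n\bar\Phi(c_i)=\mathbb EN(c_i)\le\gamma n+sn$ we obtain
$$
c_i\ge t_0:=\bar\Phi^{-1}(1/4+\gamma/2)>0.
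$$
Cover $[t_0,u]$ by the $O(\log n)$ intervals $[2\lambda_k,4\lambda_k)$, where $\lambda_k=2^{k-1}t_0$ and $k\ge0$. Apply Lemma 6 with $\lambda_k$ and $x_k=\ell+k+4$, and use bins of length $\delta\lambda_k$. There are at most $3/\delta$ bins, and they share one exceptional event. Hence
$$
\mathbb P\Big(\bigcup_{i:\,2\lambda_k\le c_i<4\lambda_k}E_i\Big)\le3e^{-x_k}+Cs\big(\sqrt{x_kw(\lambda_k)}+x_k\big).
$$
Here $w(\lambda_k)\le Cne^{-\lambda_k^2/8}$ and $\sum_k3e^{-x_k}\le\alpha/4$. Summing over $k$ gives
$$
\alpha\le\alpha/2+Cs\big\{\sqrt{n\ell}+(\ell+\log n)\log n\big\}.
$$
Since $1\le\ell\le\sqrt n$, this proves part 2.

*Part 3.* Put $u_0=\alpha/(8n)$. With probability at least $1-\alpha/8$, no coordinate lies in $[-u_0,u_0]$. On this event, each $E_i$ with $|c_i|\le u_0$ implies the one of smallest rank among them.

Let $x=\ell+4$ and $\delta=(nx)^{-1/2}$. Split $[u_0,u]$ and $[-u,-u_0]$ into $O(\delta^{-1}\log(n/\alpha))$ bins whose endpoints have ratio $1+\delta$. Use the map $g\mapsto(1+\delta)g$ for positive bins and its inverse for negative bins. For either map,
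$$
\log\Lambda\ge-Cn\delta^2-C\delta\,\big||g|^2-n\big|.
$$
The standard chi-square tail bound gives $||g|^2-n|\le4\sqrt{nx}$ with probability at least $1-2e^{-x}$, and then $\log\Lambda\ge-C$. The exceptional probabilities sum to at most $\alpha/2$. So (5) gives $\alpha\le\alpha/2+Cs\sqrt{n\ell}\log(n/\alpha)$. ∎

### Proof of Theorem 2

*Part 1.* Put $a_1=\sqrt{1-\kappa}$, $a_2=a_1/2$, $b_l=\sqrt{1-a_l^2}$ and $m=\lfloor\gamma n/4\rfloor$. Take $m$ coordinates $a_1Z+b_1\epsilon_j$ and $m$ coordinates $-a_2Z+b_2\epsilon_j$, and let the others be $\epsilon_j$. Then $\Sigma\succeq\kappa I$, and
$$
\mathbb E(N(t)\mid Z=z)=mh_t(z)+(n-2m)\bar\Phi(t),\qquad
h_t(z)=\Phi\Big(\frac{a_1z-t}{b_1}\Big)+\bar\Phi\Big(\frac{t+a_2z}{b_2}\Big).
$$
The derivative $h_t'(z)$ has the sign of
$$
2\log\frac{a_1b_2}{a_2b_1}-\Big(\frac{a_1z-t}{b_1}\Big)^2+\Big(\frac{t+a_2z}{b_2}\Big)^2.
$$
This strictly concave quadratic is positive at $z=t/a_1$, so it has two simple roots. Since $h_t(\pm\infty)=1$, the larger root $z(t)$ is the unique global maximizer of $h_t$, and $h_t''(z(t))<0$.

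The function $z(t)$ is continuous and exceeds $t/a_1$. We can therefore choose a compact interval $I$ on which $\bar\Phi(t)\le\gamma/2$ and $z(t)$ is not constant. Put $\alpha_0=\mathbb P(Z\in z(I))/2>0$. By compactness and the shape of $h_t$,
$$
h_t(z(t))-h_t(z)\ge c\min\{1,(z-z(t))^2\}\qquad(t\in I,\ z\in\mathbb R).
$$
For $t\in I$, let $i=\lceil\mathbb E(N(t)\mid Z=z(t))-\sqrt n\rceil$, which lies in $[1,\gamma n]$. Hoeffding's inequality, conditional on $Z$, gives
$$
G_i(t)\le\mathbb E\exp\Big\{-2\big(c\sqrt n\min\{1,(Z-z(t))^2\}-1\big)_+^2\Big\}\le Cn^{-1/4}.
$$
Given $Z=z(t)$, Chebyshev's inequality gives $N(t)\ge i$ with probability at least $3/4$. Thus $\mathbb P(S_o\le Cn^{-1/4})\ge3\alpha_0/2>\alpha$, and $s\le Cn^{-1/4}$.

*Part 2.* Write $T=U+\sqrt\kappa\,\epsilon$, with $U\sim N(0,\Sigma-\kappa I)$ independent of $\epsilon\sim N(0,I)$. Put $L=\log n$, $R=2\sqrt L$ and $h=1/L$. With probability $1-O(1/n)$, all coordinates of $T$ and $U$ lie in $[-R,R]$. So it suffices to consider such $U$ and thresholds in $[-R,R]$. Cover this range by $O(L^{3/2})$ intervals of length $h$. Fix one of them, $I$, and let $I^+$ be the concentric interval of length $5h$.

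Given $U$, the coordinates are independent, and their log-densities have derivatives bounded by $1/h$ on $I^+$. Let $F(t)=\mathbb E(N(t)\mid U)$, and let $v$ be the conditional expected number of coordinates in $I^+$. On $I^+$ we then have
$$
cv/h\le-F'\le Cv/h,\qquad|F''|\le Cv/h^2.\tag{8}
$$
Sort the values of $U$ into classes. The lowest class has $v\le k=L^{10}$. The others have $k/2<v\le k$, with $k=2^lL^{10}\le2n$ and $l\ge1$. Fix a class and put $d=h/(L\sqrt k)$.

*Step 1: lowering thresholds by $d$.* Let $\chi$ be the trapezoidal function that equals one on the central part of $I^+$ of length $3h$ and vanishes outside $I^+$. Apply the increasing bijection $t\mapsto t+d\chi(t)$ to every coordinate.

Given $U$, we have $\log\Lambda=\sum_j\zeta_j$, where the $\zeta_j$ are independent, $\mathbb Ee^{\zeta_j}=1$, and $|\zeta_j|\le C(d/h)\mathbf 1\{T_j\in I^+\}$. Two uses of $e^y\le1+y+y^2$, for $|y|\le1$, give $\mathbb Ee^{-L\zeta_j}\le1+2L^2\mathbb E\zeta_j^2$. Since $\sum_j\mathbb E\zeta_j^2\le C/L^2$, Markov's inequality gives $\mathbb P(\Lambda<e^{-1}\mid U)\le C/n$. Apply (5) conditionally and average over $U$. For every deterministic set $\mathcal J$ of ranks with thresholds in $I$,
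$$
\mathbb P\big(U\text{ in the class},\ N(c_i-d)\ge i\text{ for some }i\in\mathcal J\big)\le e|\mathcal J|s+C/n.\tag{9}
$$

*Step 2: choosing $\mathcal J$.* We choose $\mathcal J$ so that, within the class and outside an event of probability $O(1/n)$, every $E_i$ with $c_i\in I$ implies the event in (9). For the lowest class, take the smallest rank from each bin of length $d$. This uses $O(L^6)$ ranks.

For another class, split $I$ into $\lceil L^4\rceil$ equal pieces. Put $\eta=c\sqrt k/L$, with $c$ small. By (8), Bernstein's inequality and a union bound, the following hold with conditional probability at least $1-Cn^2e^{-cL^2}$, for all thresholds $c_i,c_j$ in a common piece:
$$
N(c_j-d)-N(c_j)\ge2\eta,\qquad|(N-F)(c_i)-(N-F)(c_j)|\le\eta.\tag{10}
$$
Indeed, the first count has mean at least $4\eta\ge cL^4$, and the second difference has variance at most $Ck/L^4$.

Let $t_I$ be the center of $I$. By (8), for deterministic $H=Ck/h^2$ and $A=Ck/h$ with suitable constants, the function $\psi(t)=F(t)+H(t-t_I)^2/2$ is convex on $I$ with $|\psi'|\le A$. Put $y_i=i+H(c_i-t_I)^2/2$, so that $\psi(c_i)-y_i=F(c_i)-i$.

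For one piece, consider the deterministic convex function $\sigma\mapsto\max_i(\sigma c_i-y_i)$, where $c_i$ ranges over that piece. Its slopes lie in an interval of length $h$. For an integer $J$, cut $[-A,A]$ into $O(J)$ intervals of length at most $A/J$, inside each of which the slope varies by at most $h/J$. From each interval keep a rank that is maximal at an interior point. The kept ranks attain the maximum to within $Ah/J^2$ on $[-A,A]$. This error is at most $\eta$ for some $J=O(k^{1/4}L^{1/2})$. Let $\mathcal J$ collect the kept ranks over all pieces.

Suppose $E_i$ occurs, and take $\sigma=\psi'(c_i)$. Some kept rank $j$ in the same piece has $\sigma c_j-y_j\ge\sigma c_i-y_i-\eta$. Convexity of $\psi$ gives $F(c_j)-j\ge F(c_i)-i-\eta$. By (10), $N(c_j)\ge j-2\eta$, and then $N(c_j-d)\ge j$, as required.

We have $|\mathcal J|=O(k^{1/4}L^{9/2})$. Summing (9) over classes and intervals gives $\alpha\le Csn^{1/4}L^6+o(1)$. ∎

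### Proof of Theorem 3

*Part 1.* Choose $\theta\in(3/4,\vartheta)$ so close to $\vartheta$ that $q^*=2\theta-1/2$ satisfies $\sqrt r<\sqrt{q^*}-\sqrt{1-\vartheta}$. Use (4) with $m=\lfloor n^\theta\rfloor$ and $\tau$ as in Lemma 5. Then $s\le C_0n^{-\nu}$ for a constant $C_0$, where $\nu=\theta-1/2<1/2$.

Since $mK/n\to0$, we may condition on all signals lying in group C. Then $\Sigma\beta=\beta$, so under the alternative $T=T^0+\beta$ with $T^0$ a null vector.

If $\vartheta<1$, the number of signals above Bonferroni's threshold is binomial with mean $n^{1-\vartheta-(1-\sqrt r)_+^2+o(1)}\to\infty$. If $\vartheta=1$, then $r>1$, and the single signal exceeds that threshold with probability tending to one. So Bonferroni has power tending to one.

For double adaptation, write $t(q)=\sqrt{2q\log n}$ and treat high and low thresholds separately.

*Thresholds at least $t(1/2)$.* Define $\eta>0$ by
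$$
3\eta=\min\big\{q^*-1,\ (\sqrt{q^*}-\sqrt r)^2-(1-\vartheta)\big\}.
$$
We claim that, for each fixed $q\in[1/2,q^*)$ and large $n$,
$$
i\le n^{q^*-q-\eta}\quad\Longrightarrow\quad c_i>t(q).\tag{11}
$$
Under $H_0$, consider the event $Z\le-\bar\Phi^{-1}(3C_0n^{-\nu})=-(1+o(1))t(\nu)$, which has probability at least $3s$. Group A contains $n^{\theta-o(1)}$ coordinates with $|a_j-\sqrt{\nu/q}|\le1/\log n$. Given any such $Z$, each exceeds $t(q)$ independently with probability at least $n^{-(q-\nu)-o(1)}$, because
$$
\frac{(\sqrt q-\nu/\sqrt q)^2}{1-\nu/q}=q-\nu.
$$
Their exceedance count has conditional mean at least $n^{q^*-q-o(1)}$. By Chebyshev's inequality it exceeds $n^{q^*-q-\eta}$ with conditional probability at least $1/2$. Thus $G_i(t(q))\ge3s/2$, which proves (11).

The function $q-(\sqrt q-\sqrt r)_+^2$ is nondecreasing. So under the alternative, for $q\le q^*$,
$$
\mathbb EN(t(q))\le n^{1-q}+n^{1-\vartheta-(\sqrt q-\sqrt r)_+^2}\le2n^{q^*-q-3\eta}.
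$$
Take a fixed grid $1/2=q_0<\dots<q_J=q^*-\eta$ with steps at most $\eta$. By Markov's inequality, with probability tending to one, $N(t(q_l))<n^{q^*-q_l-2\eta}$ for every $l$. In particular, $N(t(q_J))=0$.

Suppose that, on this event, some $E_i$ with $c_i\ge t(1/2)$ occurs. Then $t(q_l)\le c_i<t(q_{l+1})$ for some $l<J$, and
$$
i\le N(t(q_l))\le n^{q^*-q_{l+1}-\eta}.
$$
This contradicts (11). These thresholds therefore contribute $o(1)$ to the power.

*Thresholds below $t(1/2)$.* Form $T'$ from $T^0$ as follows. Independently with probability $\delta=(2K+\log n)/(n-3m)$, replace each coordinate of group C by a standard normal variable conditioned to exceed $t(1/2)$. The chi-square divergence of $T'$ from $T^0$ is at most
$$
\exp\{n\delta^2/\bar\Phi(t(1/2))\}-1=\exp\{n^{3/2-2\vartheta+o(1)}\}-1\to0.
$$
So the test rejects $T'$ with probability $\alpha+o(1)$.

With probability tending to one, at least $K$ coordinates are replaced. We can then couple the signal locations to be a uniformly random subset of the replaced coordinates. Under this coupling, $T_j>c$ implies $T_j'>c$ for every $j$ and every $c<t(1/2)$. Any rejection of $T$ at such a threshold is therefore a rejection of $T'$. The total power is at most $\alpha+o(1)$.

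*Part 2.* Part 3 of Theorem 1 gives $s\ge c/(\sqrt n\log n)$, uniformly over $\Sigma$. By the union bound,
$$
c_1\le\bar\Phi^{-1}(s/n)\le\sqrt{(3+o(1))\log n}.
$$
The signal coordinate is $N(\sqrt{2r\log n},1)$. For $r>3/2$ it exceeds $c_1$ with probability tending to one. ∎
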